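\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tray}{T_{\rm ray}}
\newcommand{\eps}{\varepsilon}

\title{Control time for viscoelastic bodies with rough memory: the slowness factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We study exact Dirichlet boundary controllability of a wave equation with scalar convolution memory, in a bounded $C^2$ region of any dimension. For $H^2$ kernels, controllability is known at every time larger than the sharp control time $T_0$ of the memoryless equation. Here the kernel is only integrable, with an exponential weight, and satisfies a condition which is necessary for exponentially bounded well posedness.

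We attach to the kernel an explicit number $\vartheta\in[1,+\infty]$, which does not depend on the body. The body is controllable at some time if and only if $T_0$ and $\vartheta$ are finite, and then its sharp control time lies between $T_0$ and $\vartheta T_0$. It equals $\vartheta T_0$ for strings, and for smooth bodies in which $T_0$ is the supremum of the lengths of the rays that miss the closure of the controlled boundary. The set of the possible values of $\vartheta$ is exactly $\{1\}\cup[2,+\infty]$, and each finite value occurs for a passive, H\"older continuous kernel. So, in these bodies, memory either leaves the sharp control time unchanged or at least doubles it.

\section{Introduction}

This paper is concerned with the time needed to control the equation
\begin{equation}\label{eq:visco}
w_{tt}=2cw_t+\mathcal Lw+\int_0^tM(t-s)\mathcal Lw(s)\dd s,\qquad
\mathcal Lw=\nabla\cdot(a(x)\nabla w)+q(x)w,
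\end{equation}
where $x\in\Omega$ and $t>0$, under the conditions
\[
w(\cdot,0)=w_t(\cdot,0)=0,\qquad w=f\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma .
\]
Our standing assumption on the body is the following.
\begin{itemize}
\item[{\bf(B)}] $\Omega\subset\R^d$, $d\ge1$, is a bounded region with $C^2$ boundary, and $\Gamma\subseteq\partial\Omega$ is nonempty and relatively open. The coefficients are real, $c$ is constant, $q\in C(\overline\Omega)$, $a\in C^1(\overline\Omega)$ and $\min a>0$.
\end{itemize}
The system is \emph{controllable at time $T$} when $(w(T),w_t(T))$ covers $L^2(\Omega)\times H^{-1}(\Omega)$ as $f$ varies in $L^2(0,T;L^2(\Gamma))$. The infimum of such times is the \emph{sharp control time} $T_M$, and $T_M=+\infty$ if there are none. In particular $T_0$ is the sharp control time of the \emph{telegraph equation}, which is the case $M=0$.

The main theorem of Pandolfi's paper \cite{P} asserts that $T_M=T_0$ when $d\le3$ and $M\in H^2_{\rm loc}$. We remove the smoothness assumption on $M$. The equality $T_M=T_0$ then fails, and our goal is the formula which replaces it.

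Let $e^{-\gamma t}M\in L^1(0,+\infty)$ for some $\gamma$. The Laplace transform $\hat M(s)$ is small when $\re s$ is large, and there we define the \emph{wave number}
\[
k(s)=\frac{s}{\sqrt{1+\hat M(s)}}
\]
(principal square root). The assumption on the kernel is the following.
\begin{itemize}
\item[{\bf(M)}] $M$ is real, $e^{-\gamma t}M\in L^1(0,+\infty)$ for some $\gamma$, and $\re k(s)>0$ in some right half plane.
\end{itemize}
The last condition is necessary for an exponential bound on the uncontrolled solutions, see Remark~\ref{rem:M}. It holds for every \emph{passive} kernel. By this we mean that the relaxation function $N(t)=1+\int_0^tM$ is of positive type, i.e.\ $\re\hat N(s)>0$ for $\re s>0$. Indeed, in this case $k^2=s/\hat N$ omits $(-\infty,0]$.

We define the \emph{slowness factor} of the kernel by
\begin{equation}\label{eq:theta}
\vartheta=\lim_{r\to+\infty}\ \frac1r\ \sup_{\lambda\in\R}\ \inf_{\omega\in\R}\,\bigl|k(r+i\omega)-i\lambda\bigr| .
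\end{equation}
We shall see that under (M) the limit exists in $[1,+\infty]$.

We need one geometric quantity. A \emph{ray} is a unit speed geodesic of the metric $a(x)^{-1}|\mathrm dx|^2$, with endpoints in $\Omega$, which meets $\partial\Omega$ at most finitely many times, transversally, and is reflected there by the law of geometrical optics. We denote by $\Tray$ the supremum of the lengths of the rays which do not meet $\overline\Gamma$. We use this notion only when $d=1$ or the data are smooth.

\begin{Theorem}\label{th:main}
Assume {\rm(B)} and {\rm(M)}.
\begin{enumerate}
\item Eq.~\eqref{eq:visco} is controllable at some time if and only if $T_0<+\infty$ and $\vartheta<+\infty$. In this case
\[
T_0\le T_M\le\vartheta\,T_0 .
\]
\item Suppose also that $d=1$, or that $\partial\Omega$, $a$ and $q$ are of class $C^\infty$. Then $T_M\ge\vartheta\,\Tray$. Consequently
\[
T_M=\vartheta\,T_0\qquad\text{whenever}\quad T_0=\Tray .
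\]
\end{enumerate}
\end{Theorem}

The condition $T_0=\Tray$ involves only the memoryless equation. It is classical for $d=1$, see \cite{R}. By \cite{BLR} it holds for smooth data when $a=1$, $\partial\Omega$ has positive principal curvatures and $\Gamma=\partial\Omega$; both times are then the diameter of $\Omega$. In such regions it also holds for typical choices of $\Gamma$, in the sense of Remark~\ref{rem:generic}.

The second result identifies the factors which can occur.

\begin{Theorem}\label{th:values}
\begin{enumerate}
\item Under {\rm(M)}, either $\vartheta=1$ or $\vartheta\ge2$. The first case occurs if and only if, for large $\gamma$,
\begin{equation}\label{eq:att}
\sup_{\omega\in\R}\Bigl|\,\omega\int_0^{+\infty}e^{-\gamma t}M(t)\sin\omega t\dd t\,\Bigr|<+\infty .
\end{equation}
\item Every element of $[2,+\infty]$ is the slowness factor of a passive kernel which satisfies {\rm(M)}. For the finite values, the kernel can be chosen locally H\"older continuous on $[0,+\infty)$ of every exponent less than $1$.
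\end{enumerate}
\end{Theorem}

For example, take the unit ball, with $\mathcal L=\Delta$ and $\Gamma=\partial\Omega$. As the kernel varies in the class (M), the sharp control time takes exactly the values in $\{2\}\cup[4,+\infty]$. All these kernels have the same wave front speed, since $k(s)/s\to1$ at infinity. So the front speed does not determine the control time.

The examples in Section~\ref{sec:examples} explain the meaning of $\vartheta$. There, the dispersion relation $k(i\omega)=i\lambda$ has several branches over a given spatial frequency $\lambda$, and $1/\vartheta$ is the group velocity of the fastest branch at the least favourable large $\lambda$.

The equality $T_M=T_0$ of \cite{P} is contained in the case $\vartheta=1$. Indeed, controllability at time $T$ depends only on $M|_{(0,T)}$, so a kernel which is locally of bounded variation can be truncated. After truncation $s\hat M(s)$ is bounded. Hence $k(s)=s+O(1)$, (M) holds and $\vartheta=1$.

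Two limitations should be noted. For bodies not covered by the equality in the second statement of Theorem~\ref{th:main}, and $1<\vartheta<+\infty$, we prove only the stated bounds. Also, we do not assert controllability at the sharp time itself. This can fail even for analytic kernels, see Remark~\ref{rem:end}.

\subparagraph{Notations.}
We put $\Cp=\{\re z>0\}$ and $Y=L^2(\Gamma)$. The norm of $L^2(0,T)$ and that of $L^2(0,T;Y)$ are both written $\|\cdot\|_T$. We write $B(z,\rho)$ for an open disc, $\iint$ for an area integral, $\star$ for convolution on $(0,t)$, and $\gamma_a\phi=a\,\partial\phi/\partial\nu$ on $\Gamma$. The constant $C$ may change from line to line. We use complex scalars. This does not affect controllability, because the coefficients are real.

\subsection{References and known results}

Kim \cite{Kim} proved controllability with controls on the whole boundary, by compactness and uniqueness. Moment methods were applied to strings in \cite{LPS,AB}, to bodies with $d\le3$ in \cite{P}, and to isotropic three dimensional viscoelasticity in \cite{P2}. Space dependent kernels are treated with Carleman estimates in \cite{FYZ}.

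The restriction $d\le3$ was removed by Green, Liu and Mitkovski \cite{GLM}. Besides \cite{P}, the result closest to ours is due to Green and Liu \cite[Theorem~1.1]{GL}. They show, for an abstract selfadjoint operator and $M\in H^2$, that observability at every $T>T_0$ passes from the memoryless equation to the equation with memory. The moment proofs rest on the fact that each mode is close to a damped exponential. This is not true under (M). High frequency attenuation for weakly singular kernels is studied in \cite{GS}. We are not aware of an earlier example of Eq.~\eqref{eq:visco} with $T_0<T_M<+\infty$. An analogous effect of small group velocities is well known for discretized wave equations, see \cite{Zu}.

Several ideas used below come from elsewhere. The substitution $s\mapsto k(s)$ is the basis of subordination for Volterra equations \cite{Pr}, and admissibility has been transferred from memoryless equations to Volterra equations in \cite{HJ}. Theorem~\ref{th:key} is a finite time relative of the closed range criteria for composition operators \cite{CTW,Zo}. The measures in Section~\ref{sec:gap} are the Aleksandrov--Clark measures of the wave number, see \cite{CMR}. The search for an eigenvector in a finite dimensional space of unobserved data follows the scheme of \cite{BLR}.

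\subsection{Preliminary information}

Let $A$ be the operator $\mathcal L$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. We fix $\mu\in\R$ with $\mu-A\ge1$, and a real orthonormal basis $\{\phi_n\}$ of $L^2(\Omega)$ such that
\[
(\mu-A)\phi_n=\lambda_n^2\phi_n,\qquad 1\le\lambda_1\le\lambda_2\le\cdots .
\]
We put $\Psi_n=\gamma_a\phi_n/\lambda_n\in Y$. Since $\gamma_a$ is bounded on the domain of $A$,
\begin{equation}\label{eq:trace}
\Bigl\|\sum\frac{b_n}{\lambda_n}\Psi_n\Bigr\|_Y\le C\,\|\{b_n\}\|_{l^2}.
\end{equation}

The Laplace transform identifies $L^2(0,+\infty)$ with the Hardy space $H^2(\Cp)$. A bounded operator $S$ on $L^2(0,+\infty)$ is \emph{causal} if $Su=0$ on $(0,T)$ whenever $u=0$ on $(0,T)$. It then extends to locally square integrable functions, and componentwise to $Y$-valued ones, with $\|Su\|_T\le\|S\|\,\|u\|_T$. Multiplication of $\hat u$ by a bounded holomorphic function on $\Cp$ is causal.

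We use three known facts about a holomorphic map $F:\Cp\to\Cp$. Below, $p$ is real.
\begin{itemize}
\item[(F1)] (Herglotz; Schwarz--Pick.) There is a positive measure $m$ such that
\[
\re F(r+i\omega)=br+\int_\R\frac{r\dd m(\xi)}{r^2+(\omega-\xi)^2},\qquad b=\lim_{p\to+\infty}\frac{F(p)}p .
\]
Moreover $|F'(z)|\le\re F(z)/\re z$.
\item[(F2)] If $pF(p)\to1$ as $p\to+\infty$, then $F(z)=\int_\R(z-i\xi)^{-1}\dd m(\xi)$ and $m$ is a probability measure.
\item[(F3)] (Elliott and Jury \cite{EJ}.) If $F(z)/z\to1$ as $z\to\infty$ nontangentially, then $U\mapsto U\circ F$ has norm $1$ on $H^2(\Cp)$.
\end{itemize}

\section{The wave number and its composition operator}

Assume (M). For large $\re s$ we define
\begin{equation}\label{eq:ktilde}
\tilde k(s)=k(s)\sqrt{1-\frac{2c}s-\frac{\mu}{k(s)^2}},\qquad\text{so that}\qquad
\tilde k(s)^2=\frac{s^2-2cs}{1+\hat M(s)}-\mu .
\end{equation}
In a right half plane, $k(s)/s\to1$ as $|s|\to\infty$ by the Riemann--Lebesgue lemma, and $\tilde k-k$ is bounded. By (F1) we also have $\re k(s)\ge\re s-C$. So, if $\gamma_0$ is large, the function $K(z)=\tilde k(z+\gamma_0)$ has the following properties.
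\begin{itemize}
\item[{\bf(K)}] $K:\Cp\to\Cp$ is holomorphic and bounded on bounded sets, $K(\bar z)=\overline{K(z)}$, the quotient $(z+\gamma_0)/K(z)$ is bounded, and $K(z)/z\to1$ as $|z|\to\infty$ in $\Cp$.
\end{itemize}
The rest of this section uses only (K). By (F1), $\re K(r+i\omega)/r$ is at least $1$, is nonincreasing in $r$, and dominates $|K'(r+i\omega)|$. Hence
\begin{equation}\label{eq:lip}
|K(r'+i\omega)-K(r+i\omega)|\le r'\,\frac{\re K(r+i\omega)}{r},\qquad r'>r>0 .
\end{equation}
We put
\[
D(r,\lambda)=\inf_{\omega\in\R}|K(r+i\omega)-i\lambda|\ge r,\qquad D(r)=\sup_{\lambda\in\R}D(r,\lambda),
\]
and for the moment we define $\vartheta=\limsup_{r\to+\infty}D(r)/r$.

\begin{Lemma}\label{le:slow}
Let $1<\theta<\vartheta$. There are sequences $\xi_j\to+\infty$ and $R_j\to+\infty$ with the following property. If $r>0$ is fixed and $j$ is large, then for every $\omega\in\R$ and for both signs
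\[
|K(r+i\omega)\mp i\xi_j|\le R_j\quad\Longrightarrow\quad\re K(r+i\omega)>\theta r .
\]
\end{Lemma}

\begin{proof}
Fix $\theta'\in(\theta,\vartheta)$. Since $D(r,\lambda)$ is even in $\lambda$, there are $r_j\to+\infty$ and $\xi_j\ge0$ with $D(r_j,\pm\xi_j)>\theta'r_j$. As $D(r_j,\xi_j)\le K(r_j)+\xi_j$ and $K(r_j)/r_j\to1$, we have $\xi_j\to+\infty$. Let $R_j=(\theta'-\theta)r_j$. If $r_j>r$ and the implication fails at some $\omega$, then \eqref{eq:lip} gives $|K(r_j+i\omega)\mp i\xi_j|\le R_j+\theta r_j=\theta'r_j$. This is a contradiction.
\end{proof}

The lemma gives $D(r,\xi_j)\ge\min\{\theta r,R_j\}$ for large $j$. Therefore
\[
\vartheta r\le\limsup_{\lambda\to+\infty}D(r,\lambda)\le D(r)\qquad\text{for every }r>0,
\]
and this is trivially true also when $\vartheta=1$. It follows that
\begin{equation}\label{eq:theta2}
\vartheta=\lim_{r\to+\infty}\frac{D(r)}r=\lim_{r\to+\infty}\frac1r\limsup_{\lambda\to+\infty}D(r,\lambda).
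\end{equation}
These two limits do not change if we add a bounded function to $K$, or translate its argument by a real number. So they can be computed with $k$ in place of $K$. In particular the limit \eqref{eq:theta} exists and equals $\vartheta$.

Now we define an operator $V$ on $L^2(0,+\infty)$ by
\begin{equation}\label{eq:V}
\widehat{Vu}=\hat u\circ K .
\end{equation}
It is a contraction by (F3). It is causal, because $|e^{-T(K(z)-z)}|\le1$. Hence
\begin{equation}\label{eq:contr}
\|Vu\|_T\le\|u\|_T\qquad\text{for every }T>0 .
\end{equation}
Formula \eqref{eq:V} remains true when $\|u\|_T$ grows polynomially in $T$, as we see by cutting $u$ into pieces supported in unit intervals.

The next theorem is a partial converse of \eqref{eq:contr}. It is the source of the upper bound on the control time.

\begin{Theorem}\label{th:key}
Let $\vartheta<+\infty$, $L>0$ and $T>\vartheta L$. For every $\eps>0$ there is $C_\eps$ such that
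\begin{equation}\label{eq:key}
\|u\|_L^2\le C_\eps\|Vu\|_T^2+\eps^2\|u\|_T^2\qquad\text{for all }u\in L^2(0,T;Y).
\end{equation}
\end{Theorem}

\begin{proof}
Expanding in an orthonormal basis of $Y$, we may assume that $u$ is scalar. We extend $u$ by zero for $t>T$ and put $U=\hat u$. As $L<T$, it is enough to bound $\|Vu\|_T$ from below, by a positive number independent of $u$, when
\[
\|u\|_T=1,\qquad\|u\|_L\ge\eps .
\]
Fix $\theta>\vartheta$ and $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:eta}
(\theta+\eta)L+\eta<(1-\eta)T,
\end{equation}
and then $r_0$ such that $D(r)<\theta r$ for $r\ge r_0$. In this proof the constants $C$ do not depend on $u$, $\eps$ or $r$.

\emph{Step 1: discs on which $U$ is controlled by $Vu$.}
Let $\mathcal F$ be the family of the holomorphic functions $\kappa$ on $\Cp$ with $\re\kappa(z)\ge\re z$ and $|\kappa(1)|\le\theta$. It is compact for locally uniform convergence and contains no constant. By compactness and Hurwitz's theorem there are $C_1$ and $\rho\in(0,\eta)$ such that, for every $\kappa\in\mathcal F$,
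\[
|\kappa'|<C_1\ \text{ on }B(1,\eta),\qquad \kappa(B(1,\eta))\supseteq B(\kappa(1),\rho).
\]
Let $r\ge r_0$. For each $\lambda\in\R$ we can choose $\omega$ so that
\[
\kappa_\lambda(z)=\bigl(K(rz+i\omega)-i\lambda\bigr)/r
\]
belongs to $\mathcal F$. Let $S_r$ be the union over $\lambda$ of the discs $B(i\lambda+r\kappa_\lambda(1),\rho r)$. This open set lies in the strip $r/2<\re\zeta<(\theta+\eta)r$. It is covered by the image under $K$ of the set $\{|\re z-r|<\eta r,\ |K'(z)|<C_1\}$. The area formula, Plancherel's theorem and $\|Vu\|_{L^2(0,+\infty)}\le1$ give
\begin{equation}\label{eq:Sr}
\iint_{S_r}|U|^2\le C_1^2\iint_{|\re z-r|<\eta r}|\widehat{Vu}|^2\le Cr\Bigl(\|Vu\|_T^2+e^{-2(1-\eta)Tr}\Bigr).
\end{equation}

\emph{Step 2: propagation of smallness.}
Let $\mathcal R=\{1/4<\re\zeta<2\theta,\ |\im\zeta|<2\theta\}$. We apply the three circles theorem along a chain of discs. It gives $\alpha\in(0,1)$ and $C$, depending only on $\theta$ and $\rho$, such that
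\[
|F(1)|^2\le C\Bigl(\iint_{B(\zeta_0,\rho)}|F|^2\Bigr)^{\alpha}\Bigl(\iint_{\mathcal R}|F|^2\Bigr)^{1-\alpha}
\]
for every holomorphic $F$ and every $\zeta_0$ with $\re\zeta_0\ge1$ and $|\zeta_0|\le\theta$. We use this for $\zeta\mapsto F(r\zeta+i\lambda)$, with $\zeta_0=\kappa_\lambda(1)$. Writing $\mathcal R_\lambda=r\mathcal R+i\lambda$, we get
\[
|F(r+i\lambda)|^2\le\frac C{r^2}\Bigl(\iint_{S_r\cap\mathcal R_\lambda}|F|^2\Bigr)^{\alpha}\Bigl(\iint_{\mathcal R_\lambda}|F|^2\Bigr)^{1-\alpha}.
\]
We integrate in $\lambda$ and use H\"older's inequality and Fubini's theorem. For every $F$ holomorphic in $\Cp$ we obtain
\begin{equation}\label{eq:small}
\int_\R|F(r+i\lambda)|^2\dd\lambda\le\frac Cr\Bigl(\iint_{S_r}|F|^2\Bigr)^{\alpha}\Bigl(\iint_{r/4<\re\zeta<2\theta r}|F|^2\Bigr)^{1-\alpha}.
\end{equation}

\emph{Step 3: choice of the scale $r$.}
The exponent $\alpha$ would spoil the time if we took $F=U$. We avoid this loss by working at a scale where $U$ decays at an almost constant rate. For $y>0$ let
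\[
\Phi(y)=-\frac12\log\int_0^Te^{-2yt}|u(t)|^2\dd t,\quad\text{so that}\quad\int_\R|U(y+i\lambda)|^2\dd\lambda=2\pi e^{-2\Phi(y)} .
\]
The function $\Phi$ is concave, $0\le\Phi'\le T$, and $\Phi(y)\le Ly+\log(1/\eps)$.

Put $\delta=\alpha\eta/(2\theta)$ and let $r_1\ge r_0$, to be fixed below. The intervals $(r/4,2\theta r)$ with $r=r_1(8\theta)^m$, $m=0,1,\dots,\lceil T/\delta\rceil$, are disjoint. So the oscillation of $\Phi'$ is at most $\delta$ on one of them, and we fix the corresponding $r$. Let
\[
\ell(\zeta)=\Phi(r)+\Phi'(r)(\zeta-r),\qquad F=e^{\ell}\,U .
\]
Then $\ell(y)\le\Phi(y)+2\theta\delta r$ for $r/4<y<2\theta r$. Hence the left side of \eqref{eq:small} equals $2\pi$, the last integral in \eqref{eq:small} is at most $Cre^{4\theta\delta r}$, and
\[
|F|^2\le\eps^{-2}e^{2(\theta+\eta)Lr+4\theta\delta r}|U|^2\quad\text{on }S_r .
\]
We insert these bounds and \eqref{eq:Sr} in \eqref{eq:small}. Since $4\theta\delta/\alpha=2\eta$, we find
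\[
1\le C\eps^{-2}e^{2((\theta+\eta)L+\eta)r}\Bigl(\|Vu\|_T^2+e^{-2(1-\eta)Tr}\Bigr).
\]
By \eqref{eq:eta} we can fix $r_1$, independent of $u$, so that the last term contributes at most $1/2$ for every $r\ge r_1$. As $r\le r_1(8\theta)^{\lceil T/\delta\rceil}$, this gives the required lower bound for $\|Vu\|_T$.
\end{proof}

\section{Preliminaries on the memoryless equation}

Let $X$ be the Hilbert space of the square summable sequences $v=\{v_n\}$, where $v_n=(\alpha_n,\beta_n)\in\mathbb C^2$. We put
\[
(Ev)(t)=\sum_n(\alpha_n\cos\lambda_nt+\beta_n\sin\lambda_nt)\Psi_n .
\]
This is the trace $\gamma_au$ of the general finite energy solution of $u_{tt}=(A-\mu)u$. A translation in time acts on each $v_n$ as a rotation. The hidden regularity inequality (\cite{LLT}; see \cite[Lemma~9]{P} for the present setting) states that $\|Ev\|_1\le C\|v\|$. Hence
\begin{equation}\label{eq:adm}
\|Ev\|_T^2\le C(1+T)\|v\|^2,\qquad\text{and in particular}\quad\sup_n\|\Psi_n\|_Y<+\infty .
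\end{equation}

The frequencies $\xi_j$ of Lemma~\ref{le:slow} may be very sparse. For this reason we need solutions which are concentrated within a bounded distance of any prescribed large frequency. The next two lemmas provide them.

\begin{Lemma}\label{le:gaps}
There is $G$ such that every $\xi\ge0$ is within distance $G$ of some $\lambda_n$.
\end{Lemma}

\begin{proof}
Let $h_\eps$ be the flow of a smooth compactly supported vector field which points strictly inward on $\partial\Omega$. For small $\eps>0$, the map $h_\eps$ is $O(\eps)$-close to the identity in $C^1$, $h_\eps(\Omega)\subset\Omega$, and $\Omega\setminus h_\eps(\Omega)$ contains a ball of radius comparable to $\eps$.

Consider the functions $\phi_m\circ h_\eps^{-1}$, $m\le n$, extended by zero. Since $a$ is Lipschitz and $q$ is bounded, the Rayleigh quotient of $\mu-A$ on their span is at most $(1+C\eps)\lambda_n^2+C$. The ball supports a function whose Rayleigh quotient is at most $C\eps^{-2}$. The supports are disjoint, so the min-max principle gives
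\[
\lambda_{n+1}^2\le\max\{(1+C\eps)\lambda_n^2+C,\ C\eps^{-2}\}.
\]
For large $n$ we take $\eps=\sqrt C/\lambda_n$, and we see that $\lambda_{n+1}-\lambda_n$ is bounded.
\end{proof}

Let $\xi_j\to+\infty$. A sequence of unit vectors $v^j\in X$ is called a \emph{packet at $\{\xi_j\}$} if
\[
\sup_j\sum_n(\lambda_n-\xi_j)^2|v_n^j|^2<+\infty .
\]

\begin{Lemma}\label{le:ray}
Let $d=1$, or let $\partial\Omega$, $a$, $q$ be of class $C^\infty$. If $0<L<\Tray$, then for every sequence $\xi_j\to+\infty$ there is a packet at $\{\xi_j\}$ with $\|Ev^j\|_L\to0$.
\end{Lemma}

\begin{proof}
There are $L_1>L/2$ and a ray $\varrho:[-L_1,L_1]\to\overline\Omega\setminus\overline\Gamma$ with $x_0=\varrho(0)\in\Omega$. Let $\eta_0$ be the unit covector which corresponds to $\varrho'(0)$. Near $x_0$, let $S$ be a real solution of $a|\nabla S|^2=1$ with $\nabla S(x_0)=\eta_0$. It is of class $C^2$ if $d=1$, and we take it smooth in the other case. Let $\chi$ be smooth, supported close to $x_0$, with $\|\chi\|_{L^2(\Omega)}=1$. The functions $\varphi_j=\chi e^{i\xi_jS}$ tend weakly to zero, and the eikonal equation gives $\|(\mu-A-\xi_j^2)\varphi_j\|\le C\xi_j$. Therefore
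\[
\sum_n(\lambda_n-\xi_j)^2|\langle\varphi_j,\phi_n\rangle|^2\le C .
\]
For $\varphi\in L^2(\Omega)$, let $u$ solve $u_{tt}=(A-\mu)u$ with $u(0)=0$ and $u_t(0)=\varphi$. Let $J\varphi$ be the restriction of $\gamma_au=E\{(0,\langle\varphi,\phi_n\rangle)\}$ to $|t|<L/2$. After a translation in time, it is enough to prove that $J\varphi_j\to0$ in $L^2(-L/2,L/2;Y)$.

If $d=1$, the travel time from $x_0$ to $\Gamma$ exceeds $L_1$. So $J\varphi_j=0$ by finite speed of propagation, provided that the support of $\chi$ is small.

In the smooth case, transversality gives a conic neighbourhood $W$ of $(x_0,\eta_0)$ such that the trajectories issued from $W$ are rays which miss $\overline\Gamma$ for $|t|\le L_1$. Let $\Pi$ be a pseudodifferential operator of order zero, with kernel compactly supported in $\Omega\times\Omega$. We choose it microsupported in $W$ and microlocally equal to the identity near $(x_0,\eta_0)$.

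By the theorem of Melrose and Sj\"ostrand (\cite{MS}, \cite[Chapter~24]{H}), the singularities of a solution of the Dirichlet problem, up to the boundary, lie on the generalized bicharacteristics issued from the wave front set of its initial data. So, for every $\varphi\in L^2(\Omega)$, the solution with data $(0,\Pi\varphi)$ is smooth near $\overline\Gamma\times[-L/2,L/2]$. By the closed graph theorem, $J\Pi$ maps $L^2(\Omega)$ boundedly into the Lipschitz functions on this compact set. Hence it is compact with values in $L^2$, and $J\Pi\varphi_j\to0$. If the support of $\chi$ is small, then also $\|\varphi_j-\Pi\varphi_j\|\to0$. Thus $J\varphi_j\to0$.
\end{proof}

\begin{Remark}\label{rem:M}
Lemma~\ref{le:gaps} shows why the last condition in (M) is needed. Suppose only that $M$ is real and $e^{-\gamma t}M\in L^1$. Suppose that the solutions with $f=0$, $w(0)=0$, $w_t(0)=\phi_n$ satisfy $\|w(t)\|_{L^2}\le Ce^{\gamma t}\|\phi_n\|_{H^{-1}}$ for all $n$ and $t$. Their Laplace transforms are $(1+\hat M)^{-1}(\tilde k^2+\lambda_n^2)^{-1}\phi_n$. So $\lambda_n\re s\le C|\tilde k(s)^2+\lambda_n^2|$ for all $n$, when $\re s$ is large. If $\tilde k(s)=\pm i\xi$ with $\xi\ge0$, we choose $n$ with $|\lambda_n-\xi|\le G$ and get $\re s\le CG(2+G)$. Hence $\re\tilde k>0$ in a right half plane. By (F1) and the boundedness of $\tilde k-k$, the same holds for $k$.
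\end{Remark}

\section{Moment problem and controllability of the viscoelastic system}

As usual, the solution of \eqref{eq:visco} is defined through its coefficients $w_n=\langle w,\phi_n\rangle$. They have zero initial data and solve
\[
w_n''=2cw_n'-F_n-M\star F_n,\qquad F_n=(\lambda_n^2-\mu)w_n+\lambda_n\langle f,\Psi_n\rangle_Y .
\]
Let $Z_n$ be the function with Laplace transform $(\tilde k^2+\lambda_n^2)^{-1}$. It belongs to $H^1_{\rm loc}$ and vanishes at $0$. Using \eqref{eq:ktilde} we obtain
\begin{equation}\label{eq:moment}
\begin{aligned}
-w_n(T)&=\int_0^T\lambda_nZ_n(t)\,\langle f(T-t),\Psi_n\rangle_Y\dd t,\\
-\frac{w_n'(T)}{\lambda_n}&=\int_0^TZ_n'(t)\,\langle f(T-t),\Psi_n\rangle_Y\dd t .
\end{aligned}
\end{equation}
The left sides are square summable exactly when $(w(T),w_t(T))\in L^2(\Omega)\times H^{-1}(\Omega)$. Up to time reversal and an exponential weight, the adjoint of the moment operator \eqref{eq:moment} is
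\[
(\cO v)(t)=e^{-\gamma_0t}\sum_n\bigl(\alpha_nZ_n'(t)+\beta_n\lambda_nZ_n(t)\bigr)\Psi_n .
\]
Equivalently,
\begin{equation}\label{eq:O}
\widehat{\cO v}(z)=\sum_n\frac{(z+\gamma_0)\alpha_n+\lambda_n\beta_n}{K(z)^2+\lambda_n^2}\,\Psi_n,\qquad z\in\Cp .
\end{equation}
The properties of $\cO$ proved in this section use only (K) and \eqref{eq:O}. So they apply also to the pair $K(z)=z$, $\gamma_0=0$, for which $\cO=E$ and $\vartheta=1$.

\begin{Lemma}\label{le:compact}
The operator $\cO$ extends from finite sequences to $X$, with $\|\cO v\|_T^2\le C(1+T)\|v\|^2$. Moreover $\cO=VE+Q$, where $Q:X\to L^2(0,T;Y)$ is compact for every $T$.
\end{Lemma}

\begin{proof}
Let $v'=\{(\alpha_n,0)\}$. Comparing \eqref{eq:O} with $\widehat{Ev}\circ K$, we find
\[
\widehat{Qv}(z)=\Bigl(\frac{z+\gamma_0}{K(z)}-1\Bigr)\widehat{VEv'}(z)=\sum_n\frac{(z+\gamma_0-K(z))\,\alpha_n}{K(z)^2+\lambda_n^2}\,\Psi_n .
\]
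The factor in parentheses is bounded. So the first assertion follows from \eqref{eq:contr} and \eqref{eq:adm}, and \eqref{eq:O} holds on all of $X$.

We have $\|Qv\|_T^2\le C_T\int_\R\|\widehat{Qv}(1+i\omega)\|_Y^2\dd\omega$. The factor in parentheses tends to zero at infinity. Hence, given $\eps>0$, the set $|\omega|>R$ contributes at most $\eps\|v\|^2$ when $R$ is large. Let $v_n=0$ for $n<n_0$, with $n_0$ large. By \eqref{eq:trace}, the set $|\omega|\le R$ contributes at most $C_R\lambda_{n_0}^{-2}\|v\|^2$. So $Q$ is a norm limit of finite rank operators.
\end{proof}

It follows that $f\mapsto(w(T),w_t(T))$ is bounded with values in $L^2(\Omega)\times H^{-1}(\Omega)$. The state is continuous in time, because translations of $f$ are continuous in $L^2$. By duality, \emph{Eq.~\eqref{eq:visco} is controllable at time $T$ if and only if}
\begin{equation}\label{eq:obs}
\|v\|\le C\|\cO v\|_T\qquad\text{for all }v\in X .
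\end{equation}
In other words, the functions $Z_n'\Psi_n$ and $\lambda_nZ_n\Psi_n$ must form a Riesz sequence.

We write $|v|_*$ for a seminorm on $X$ which tends to zero along weakly null sequences. It need not be the same at each occurrence.

\begin{Theorem}\label{th:suff}
Let $\vartheta<+\infty$ and $L_0>0$. Assume that
\begin{itemize}
\item[\rm(i)] $\|v\|\le C\|Ev\|_{L_0}+|v|_*$ for all $v\in X$;
\item[\rm(ii)] for each eigenvalue, the corresponding vectors $\Psi_n$ are linearly independent.
\end{itemize}
Then \eqref{eq:obs} holds for every $T>\vartheta L_0$.
\end{Theorem}

The proof occupies the next two subsections. We fix $L>L_0$ and $T_1$ with $\vartheta L<T_1<T$.

\subsection{An estimate which allows a boundary layer}

For smooth kernels, independence is proved by differentiating the series $\cO v$ in time. We cannot do this, and we shall apply the resolvent of $A$ instead. This produces an error concentrated near $t=0$, so we need an estimate which is insensitive to such errors. For large real $p$ let
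\[
e_p(t)=\sqrt{2p}\,e^{-pt},\qquad G_p(z)=\frac{z-p}{K(z)^2-K(p)^2}.
\]

\begin{Lemma}\label{le:Gp}
As $p\to+\infty$, $(z+p)G_p(z)\to1$ uniformly on $\Cp$. Let $g_p$ be the function with Laplace transform $\sqrt{2p}\,G_p$. Then $g_p-e_p$ and $g_p-Ve_p$ tend to zero in $L^2(0,+\infty)$.
\end{Lemma}

\begin{proof}
For every $\eps>0$ we have $|K(z)-z|\le\eps|z|+C_\eps$ on $\Cp$. Also $|z+p|\ge\max\{|z|,p\}$. So $|K(z)-z|=o(1)|z+p|$ as $p\to+\infty$, uniformly in $z$. Consequently
\[
\frac{K(z)+p}{z+p}=1+o(1),\qquad K(z)^2-K(p)^2=z^2-p^2+o(1)|z+p|^2 .
\]
If $|z-p|\ge p/2$, then $|z+p|\le5|z-p|$, and so
\[
\frac{K(z)^2-K(p)^2}{z^2-p^2}=1+o(1).
\]
The maximum principle extends this to $|z-p|<p/2$. Thus both $\hat g_p$ and $\widehat{Ve_p}$ have the form $(1+o(1))\hat e_p$, uniformly on $\Cp$. The function $e_p$ has norm $1$, and the lemma follows.
\end{proof}

\begin{Lemma}\label{le:apriori}
There are $C$ and $|\cdot|_*$ such that, for all large $p$, all $v\in X$ and all $b\in Y$,
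\begin{equation}\label{eq:apriori}
\|v\|+\|b\|\le C\|\cO v-g_pb\|_{T_1}+|v|_* .
\end{equation}
\end{Lemma}

\begin{proof}
Let $u=Ev-e_pb$. Assumption (i), translated to the interval $(L-L_0,L)$, gives
\[
\|v\|\le C\|u\|_L+Ce^{-p(L-L_0)}\|b\|+|v|_* .
\]
For large $p$ we also have $\|b\|\le2\|e_pb\|_L\le2\|u\|_L+C\|v\|$. Hence, for large $p$,
\[
\|v\|+\|b\|\le C\|u\|_L+|v|_* .
\]
We have $\|u\|_{T_1}\le C(\|v\|+\|b\|)$. So Theorem~\ref{th:key}, with a small $\eps$ independent of $p$, allows us to replace $\|u\|_L$ by $\|Vu\|_{T_1}$. Finally,
\[
Vu=(\cO v-g_pb)-Qv+(g_p-Ve_p)b .
\]
The norm of $Qv$ is included in $|v|_*$, by Lemma~\ref{le:compact}. The last term is absorbed on the left, by Lemma~\ref{le:Gp}.
\end{proof}

\subsection{Independence}

Let $\cN_\tau=\{v\in X:\ \cO v=0\text{ on }(0,\tau)\}$. These spaces decrease as $\tau$ increases. By \eqref{eq:apriori} with $b=0$, they are finite dimensional for $\tau\ge T_1$. So there are times $T_1\le T_2<T_3\le T$ with
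\[
\cN_{T_2}=\cN_{T_3}=:\cN .
\]
We claim that there is $C$ such that, for all large $p$,
\begin{equation}\label{eq:dist}
\dist(v,\cN)\le C\|\cO v-g_pb\|_{T_2}\qquad(v\in X,\ b\in Y).
\end{equation}
Otherwise there are $p_j\to+\infty$, unit vectors $v^j\perp\cN$ and $b_j\in Y$ such that $\|\cO v^j-g_{p_j}b_j\|_{T_2}\to0$. By \eqref{eq:apriori}, $\{b_j\}$ is bounded. By Lemma~\ref{le:Gp}, $g_{p_j}b_j$ then tends weakly to zero. So every weak limit point of $\{v^j\}$ belongs to $\cN\cap\cN^\perp=\{0\}$. Hence $|v^j|_*\to0$, which contradicts \eqref{eq:apriori}.

In view of \eqref{eq:dist} with $b=0$, the following lemma completes the proof of Theorem~\ref{th:suff}.

\begin{Lemma}
We have $\cN=\{0\}$.
\end{Lemma}

\begin{proof}
Let $\Lambda v=\{\lambda_n^2v_n\}$. We first prove that $\Lambda\cN\subseteq\cN$. Fix $v\in\cN$ and put
\[
y=\cO v,\qquad\zeta=K(p)^2,\qquad v^p=(\Lambda+\zeta)^{-1}v .
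\]
Here $\zeta>0$ and $\zeta/p^2\to1$. Partial fractions in \eqref{eq:O} give
\begin{align*}
\widehat{\cO v^p}(z)&=\frac1{K(z)^2-\zeta}\Bigl[\sum_n\frac{(z+\gamma_0)\alpha_n+\lambda_n\beta_n}{\zeta+\lambda_n^2}\Psi_n-\hat y(z)\Bigr]\\
&=G_p(z)\Bigl[b_p+\frac{\hat y(p)-\hat y(z)}{z-p}\Bigr],\qquad\text{where}\quad b_p=\sum_n\frac{\alpha_n\Psi_n}{\zeta+\lambda_n^2}.
\end{align*}
The series converge by \eqref{eq:trace}. The difference quotient is the Laplace transform of
\[
y_p(t)=\int_t^{+\infty}e^{-p(\tau-t)}y(\tau)\dd\tau .
\]
The function $y$ vanishes on $(0,T_3)$, and $\|y\|_\tau$ grows polynomially. Hence $\|y_p\|_{T_2}\le Ce^{-p(T_3-T_2)}$. For large $p$, multiplication by $G_p$ is a causal operator of norm at most $2/p$. So \eqref{eq:dist}, with $b=b_p/\sqrt{2p}$, gives
\[
\dist(v^p,\cN)\le Ce^{-p(T_3-T_2)} .
\]
Therefore the distance from $\zeta v-\zeta^2v^p$ to $\cN$ tends to zero. The $n$-th component of this vector is $\zeta\lambda_n^2(\zeta+\lambda_n^2)^{-1}v_n$, which tends to $\lambda_n^2v_n$. A finite dimensional space of sequences is closed under componentwise convergence. Hence $\Lambda v\in\cN$.

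If $\cN\ne\{0\}$, then $\Lambda$ has an eigenvector $v\in\cN$. It is supported in a set $\{n:\lambda_n=\lambda\}$, and
\[
\widehat{\cO v}(p)=\frac{(p+\gamma_0)\sum\alpha_n\Psi_n+\lambda\sum\beta_n\Psi_n}{K(p)^2+\lambda^2}.
\]
The left side is $O(e^{-pT_3})$ as $p\to+\infty$, so both sums vanish. By (ii) we get $v=0$, a contradiction.
\end{proof}

\section{Sharp control time}

The lower bounds come from the next lemma. It says that, at the frequencies of Lemma~\ref{le:slow}, the memory slows the observation down by at least the factor $\theta$.

\begin{Lemma}\label{le:delay}
Let $1<\theta<\vartheta$, let $\{\xi_j\}$ be as in Lemma~\ref{le:slow}, and let $0<T<\theta L$. Every packet at $\{\xi_j\}$ satisfies
\[
\limsup_j\|\cO v^j\|_T\le\limsup_j\|Ev^j\|_L .
\]
\end{Lemma}

\begin{proof}
Deleting the components with $|\lambda_n-\xi_j|>R$ changes $v^j$ by $O(1/R)$, uniformly in $j$. So it is enough to treat bounded sequences $v^j$ supported in $|\lambda_n-\xi_j|\le R$, with $R$ fixed. They tend weakly to zero, hence $\|Qv^j\|_T\to0$. We write
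\[
Ev^j=e^{i\xi_jt}b_j^++e^{-i\xi_jt}b_j^-,\qquad b_j^\pm(t)=\frac12\sum_n(\alpha_n^j\mp i\beta_n^j)e^{\pm i(\lambda_n-\xi_j)t}\Psi_n .
\]
By \eqref{eq:adm}, the functions $b_j^\pm$ and their first two derivatives are bounded in $L^2$ on bounded intervals, uniformly in $j$.

Choose $L'\in(T/\theta,L)$ and $\chi\in C_c^\infty(L',+\infty)$, with $0\le\chi\le1$ and $\chi=1$ on $[L,L+T]$. By \eqref{eq:contr},
\[
\|V((1-\chi)Ev^j)\|_T\le\|Ev^j\|_L .
\]
It remains to prove that $u_j^\pm=V(e^{\pm i\xi_jt}\chi b_j^\pm)$ tends to zero in $L^2(0,T;Y)$. Two integrations by parts give
\[
\|\widehat{\chi b_j^\pm}(\zeta)\|_Y\le Ce^{-L'\re\zeta}\,|1+\zeta|^{-2},\qquad\zeta\in\Cp .
\]
We take $\zeta=K(z)\mp i\xi_j$, with $\re z=r$ fixed. For large $j$, Lemma~\ref{le:slow} yields
\[
\|\widehat{u_j^\pm}(z)\|_Y\le C\,\frac{e^{-\theta L'r}+R_j^{-1}}{|1+K(z)\mp i\xi_j|}.
\]
The function $(1+K\mp i\xi_j)^{-1}$ is the Laplace transform of $V(e^{-t\pm i\xi_jt})$, whose norm is at most $1$. By Plancherel's theorem,
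\[
\limsup_j\|u_j^\pm\|_T\le Ce^{(T-\theta L')r},
\]
with $C$ independent of $r$. We let $r\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T_E$ be the infimum of the times $L$ for which $\|v\|\le C\|Ev\|_L$ on $X$. This inequality implies (i) and (ii) of Theorem~\ref{th:suff}. Hence $T_M\le\vartheta T_E$ when $\vartheta$ and $T_E$ are finite.

Conversely, let \eqref{eq:obs} hold at time $T$. Lemma~\ref{le:compact} and \eqref{eq:contr} give (i) with $L_0=T$, and \eqref{eq:O} gives (ii). Theorem~\ref{th:suff}, applied to $K(z)=z$ and $\gamma_0=0$, shows that $T_E\le T$. Thus $T_E\le T_M$.

For $M=0$ we have $\vartheta=1$, so these two inequalities give $T_0=T_E$. For a general kernel we have then proved that $T_0\le T_M$, and that $T_M\le\vartheta T_0$ when both factors are finite.

Let $\vartheta=+\infty$, and suppose that \eqref{eq:obs} holds at some time $T$. Given $L>0$, take $\theta>\max\{1,T/L\}$ and the corresponding sequence $\{\xi_j\}$. By Lemma~\ref{le:gaps} there is a packet at $\{\xi_j\}$ in which each $v^j$ has only one nonzero component. Lemma~\ref{le:delay} gives
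\[
1\le C\sqrt L\,\sup_n\|\Psi_n\|_Y,
\]
where $C$ is the constant in \eqref{eq:obs}. This is false for small $L$. The first statement is proved.

For the second statement, let $L<\Tray$. Lemma~\ref{le:ray} gives $T_0=T_E\ge L$, which settles the case $\vartheta=1$. If $\vartheta>1$, let $1<\theta<\vartheta$ and $T<\theta L$. Lemmas~\ref{le:ray} and~\ref{le:delay} give unit vectors $v^j$ with $\|\cO v^j\|_T\to0$, so \eqref{eq:obs} fails. Hence $T_M\ge\theta L$. We let $\theta\to\vartheta$ and $L\to\Tray$.
\end{proof}

\begin{Remark}\label{rem:generic}
Let $d\ge2$, $a=1$, and let the data be smooth, with $\partial\Omega$ of positive principal curvatures. Put $\Gamma_\rho=\{x\in\partial\Omega:\dist(x,\Gamma)<\rho\}$. Then $T_0(\Gamma_\rho)=\Tray(\Gamma_\rho)$, and so $T_M(\Gamma_\rho)=\vartheta T_0(\Gamma_\rho)$, for all but countably many $\rho>0$.

To see this, let $\rho<\rho'$ and $T<T_0(\Gamma_{\rho'})$. There are no diffractive points, so by \cite{BLR} some generalized ray of length $T$ misses $\Gamma_{\rho'}$. It is either transversally reflected or a geodesic of $\partial\Omega$. In both cases it is a uniform limit of rays in our sense, by continuity of the generalized flow \cite{MS}. Therefore
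\[
T_0(\Gamma_{\rho'})\le\Tray(\Gamma_\rho)\le T_0(\Gamma_\rho).
\]
The monotone function $\rho\mapsto T_0(\Gamma_\rho)$ has at most countably many discontinuities, and the claim follows.
\end{Remark}

\begin{Remark}\label{rem:end}
The arXiv version of \cite[Theorem~1]{P} also asserts that controllability is inherited at the very same time. This is not correct at $T=T_0$, which is why our statements concern the infimum.

Take $\Omega=(0,\pi)$, $\Gamma=\{0,\pi\}$, $a=1$ and $c=q=\mu=0$. Then $\lambda_n=n$ and $\Psi_n=\sqrt{2/\pi}\,(-1,(-1)^n)$. The functions $\Psi_n\cos nt$ and $\Psi_n\sin nt$ are orthogonal on $(0,\pi)$, with equal norms. So the wave equation is controllable at time $\pi$.

Define $M$ by $k(s)=(s+\sqrt{s^2-4})/2$, so that $s=k+1/k$. The kernel is entire, because $\hat M$ is holomorphic at infinity and vanishes there. Let $\alpha_1=1$, let $\beta_n=-4/(\pi n)$ for odd $n$, and let the other coefficients be zero. By \eqref{eq:O},
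\[
\cO v=(Vu)\Psi_1,\qquad u(t)=1-\frac4\pi\sum_{n\ \rm odd}\frac{\sin nt}n .
\]
Since $u=0$ on $(0,\pi)$ and $V$ is causal, \eqref{eq:obs} fails at $T=\pi$.
\end{Remark}

\section{The values of the slowness factor}

In this section we prove Theorem~\ref{th:values}.

\subsection{The gap between $1$ and $2$}\label{sec:gap}

Consider the property
\begin{equation}\label{eq:bdd}
\sup_{\omega\in\R}\re K(r+i\omega)<+\infty .
\end{equation}
By Harnack's inequality it does not depend on $r>0$. On a line $s=\gamma+i\omega$, with $\gamma$ large, we have $\im k/\omega\to1$ and
\[
2\re k\,\im k=\im\frac{s^2}{1+\hat M}=\frac{\omega^2\im\hat M}{|1+\hat M|^2}+O(|\omega|)
\]
as $|\omega|\to\infty$. Since $\tilde k-k$ is bounded, \eqref{eq:bdd} is equivalent to \eqref{eq:att}.

\emph{Property \eqref{eq:bdd} implies $\vartheta=1$.} By (F1), $\re K(z)-\re z$ is a Poisson integral. If it is at most $C$ on the line $\re z=1$, then it is at most $C$ for $\re z\ge1$. The continuous function $\omega\mapsto\im K(r+i\omega)$ takes every real value. So $D(r)\le r+C$ for $r\ge1$.

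\emph{If $\vartheta<2$, then \eqref{eq:bdd} holds.} Fix $\theta<2$ and $r$ with $D(r)<\theta r$. For every $\lambda\in\R$ the set
\[
W_\lambda=\{\omega:\ |K(r+i\omega)-i\lambda|<\theta r\}
\]
is nonempty. By (F2) there is a probability measure $m_\lambda$ such that
\[
\frac1{K(z)-i\lambda}=\int_\R\frac{\mathrm dm_\lambda(\xi)}{z-i\xi}.
\]
Define $R$ by $r/R=1/\theta-1/2$. If $\omega\in W_\lambda$, then
\[
\frac1\theta<\frac r{|K(r+i\omega)-i\lambda|}\le m_\lambda([\omega-R,\omega+R])+\frac rR .
\]
So the interval $[\omega-R,\omega+R]$ carries more than half of the mass. Any two such intervals intersect. Hence the diameter of $W_\lambda$ is at most $2R$.

Suppose that some interval $I$, closed and of length $2R$, meets no $W_\lambda$. Then each $W_\lambda$ lies entirely to the left or entirely to the right of $I$. The two corresponding sets of parameters $\lambda$ are open and disjoint, and they cover $\R$. Neither is empty, because $K(z)/z\to1$ forces $W_\lambda$ to tend to $\pm\infty$ as $\lambda\to\pm\infty$. This contradicts the connectedness of $\R$.

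Thus every closed interval of length $2R$ contains a point $\omega$ with $\re K(r+i\omega)<\theta r$. Harnack's inequality gives \eqref{eq:bdd}. The first statement of Theorem~\ref{th:values} is proved.

\subsection{Kernels with a prescribed factor}\label{sec:examples}

For the value $+\infty$, take $M(t)=-e^{-t}/(2\sqrt{\pi t})$. The function $N$ is positive, decreasing and convex, so the kernel is passive. We have $\hat M=-\frac12(1+s)^{-1/2}$ and $k(s)=s+\frac14\sqrt s+O(1)$. Thus $\re k(r+i\omega)\to+\infty$ as $|\omega|\to\infty$, and the supremum in \eqref{eq:theta} is infinite.

Now fix $\theta\in[2,+\infty)$. We first find a finite group of resonances which produces the factor $\theta$. Then we repeat it at higher and higher frequencies.

\emph{Step 1: a finite group of resonances.} For $n\ge1$ and $0\le\eps\le1$ let
\[
\psi(\omega)=\omega-\sum_{l=1}^n\frac1{\omega-\eps l},\qquad\psi'(\omega)=1+\sum_{l=1}^n\frac1{(\omega-\eps l)^2}.
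\]
For real $\lambda$, all the roots of $\psi(\omega)=\lambda$ are real and simple. There is one in each interval of the complement of the poles. Partial fractions give
\begin{equation}\label{eq:pf}
\frac1{\psi(\zeta)-\lambda}=\sum_{\psi(\omega)=\lambda}\frac1{\psi'(\omega)(\zeta-\omega)},\qquad\sum_{\psi(\omega)=\lambda}\frac1{\psi'(\omega)}=1 .
\end{equation}
We put
\[
\sigma(\eps,\lambda)=\min_{\psi(\omega)=\lambda}\psi'(\omega)\in[1,n+1],\qquad\Theta(\eps)=\sup_{\lambda\in\R}\sigma(\eps,\lambda).
\]
A minimizing root is at distance at least $n^{-1/2}$ from the poles, and hence at most $n^{3/2}$ from $\lambda$. So $\sigma$ is lower semicontinuous, by compactness. It is upper semicontinuous by the implicit function theorem. The outermost roots show that $\sigma\to1$ as $|\lambda|\to\infty$, uniformly in $\eps$. Hence $\Theta$ is continuous on $[0,1]$.

For $\eps=0$ there are two roots, so $\sigma\le2$, with equality at $\lambda=0$. Thus $\Theta(0)=2$.

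Next take $\eps=n^{-1/4}$ and $\lambda=\eps(n+1)/2$. A root in $[\eps,n\eps]$ satisfies $\psi'(\omega)\ge\eps^{-2}=\sqrt n$. Any other root satisfies $|\omega-\lambda|\ge\eps(n-1)/2$ and $\omega-\lambda=\sum_l(\omega-\eps l)^{-1}$. By the Cauchy--Schwarz inequality,
\[
\psi'(\omega)\ge\frac{(\omega-\lambda)^2}n\ge\frac{(n-1)^2}{4n^{3/2}} .
\]
So $\Theta(n^{-1/4})>\theta$ for large $n$. By continuity we can fix $n$ and $\eps$ with $\Theta(\eps)=\theta$.

For these $n$ and $\eps$, the distance between distinct roots of $\psi=\lambda$ is bounded below, uniformly in $\lambda$. Indeed, the roots are continuous in $\lambda$, and they have distinct limits as $\lambda\to\pm\infty$, namely the poles and $\pm\infty$.

\emph{Step 2: the kernel.} Let $\omega_{jl}=2^j+j\eps l$ and
\[
P(t)=\sum_{j\ge1}\sum_{l=1}^n\frac{4j^2}{\omega_{jl}}\sin\omega_{jl}t,\qquad
g(s)=\sum_{j\ge1}\sum_{l=1}^n\Bigl(\frac{j^2}{s-i\omega_{jl}}+\frac{j^2}{s+i\omega_{jl}}\Bigr).
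\]
Then $\hat P=2g/s$ and $\re g>0$ on $\Cp$. The function $P$ is bounded. It is H\"older continuous of every exponent $\alpha<1$, because $\sum j^22^{-(1-\alpha)j}<+\infty$.

Let $M$ be the solution of the Volterra equation $M+P+P\star M=0$. It is continuous and exponentially bounded, and the equation shows that it is locally H\"older continuous of the same exponents. Moreover
\[
\hat N(s)=\frac1{s+2g(s)},\qquad k(s)=s\sqrt{1+2g(s)/s}.
\]
So $M$ is passive and satisfies (M). Splitting the sum over $j$ where $2^j=4|s|$, we get
\[
|g(s)|\le C\log^3(2+|s|)\qquad\text{for }\re s\ge1 .
\]
Hence $k(s)-s-g(s)$ is bounded in a right half plane. We can therefore compute the last limit in \eqref{eq:theta2} with $s+g(s)$ in place of $K$.

\emph{Step 3: computation of $\vartheta$.} Fix $r\ge1$ and let $s=r+i\omega$. Every large $\lambda$ belongs to an interval $I_j=[\frac34\,2^j,\frac32\,2^j]$. For $\lambda\in I_j$ we put $\lambda'=(\lambda-2^j)/j$ and
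\[
k_j(s)=s+\sum_{l=1}^n\frac{j^2}{s-i\omega_{jl}}=i2^j+ij\,\psi\Bigl(\frac{s-i2^j}{ij}\Bigr).
\]
By \eqref{eq:pf},
\[
\frac1{k_j(s)-i\lambda}=\sum_{\psi(\omega')=\lambda'}\frac1{\psi'(\omega')\,(s-i2^j-ij\omega')} .
\]
The poles on the right are at mutual distance at least $j/C$. So, for each $\omega$, all the terms but at most one are $O(1/j)$. The supremum over $\omega$ of the modulus of the sum is therefore $1/(r\sigma(\eps,\lambda'))+O(1/j)$. This means that
\begin{equation}\label{eq:model}
\inf_\omega|k_j(r+i\omega)-i\lambda|=r\,\sigma(\eps,\lambda')+o(1)
\end{equation}
as $j\to\infty$, uniformly for $\lambda\in I_j$.

We compare $k_j$ with $s+g(s)$. If $|\omega-\lambda|\le2^j/8$, the terms of $g$ which are missing from $k_j$ add up to $O(j^32^{-j})$. If $|\omega-\lambda|>2^j/8$, both $|k_j(s)-i\lambda|$ and $|s+g(s)-i\lambda|$ tend to infinity with $j$, uniformly. So \eqref{eq:model} holds also for $s+g(s)$.

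As $j\to\infty$, the range of $\lambda'$ exhausts $\R$. Hence
\[
\limsup_{\lambda\to+\infty}\ \inf_\omega|r+i\omega+g(r+i\omega)-i\lambda|=r\,\Theta(\eps)=r\theta .
\]
By \eqref{eq:theta2}, $\vartheta=\theta$. This completes the proof of Theorem~\ref{th:values}.\qed

\end{document}
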